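# Structured Outlier Identification for Robust PCA from One Random Rotation: A Parameter Free Algorithm for About √N Inliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust PCA in the outlier model, where some of $N$ points in $\mathbb R^n$ lie in a subspace of dimension $r$. For worst case data, the known efficient methods need an inlier fraction of about $r/n$. Guarantees far below this fraction have required independent randomness in each inlier or in each outlier. We show that one random rotation is enough. The outliers may be any set of points and the inliers any set in general position in the subspace. Only the orientation of one set relative to the other is random. We give an algorithm which a) is told neither the rank nor the outlier fraction, b) runs in a fixed polynomial time, and c) identifies the inliers exactly from $(r+\sqrt N)\,\mathrm{polylog}\,N$ of them, when $N$ is polynomial in $n$ and $r/n$ is bounded away from one. If the outliers form competing subspaces, the inlier set appears in a list of optimal length. A second algorithm handles uniformly spread inliers at any fixed signal to noise ratio. We also prove that statistics of low order fail below $\sqrt N$ inliers, at every fixed ratio $r/n$.

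## I. Introduction

In the outlier model for robust PCA, $K$ of the $N$ columns of a data matrix lie in an unknown subspace $\mathcal U\subset\mathbb R^n$ of dimension $r$. Once these inliers are known, ordinary PCA gives $\mathcal U$. Outliers scattered uniformly over the sphere can be removed even when they far outnumber the inliers. Structured outliers are harder, since they can form clusters and subspaces that look more coherent than the inliers do.

Menon and Kalyani [1] treat structured outliers through the following observation [1, Lemma 12]. If $\mathcal U$ is randomly oriented, then the angle between an inlier and an outlier has the law of the angle between two random directions, whatever the structure of either set. They deduce exact recovery in certain cases where the structured outliers form one cluster. We ask how much this observation gives when nothing at all is assumed about the outliers.

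### A. Related work

The outlier detectors of [3], [4] and the first stage of [1] are analyzed for uniform outliers. The guarantee of [5] for an arbitrary fixed outlier fraction is also for a random outlier model. Coherence Pursuit [2] and the second stage of [1] allow a cluster of outliers.

For deterministic data in general position, Hardt and Moitra [6] recover $\mathcal U$ when $K/N>r/n$. They show that the worst case problem is hard below this fraction under the small set expansion hypothesis. Tyler's estimator has the same threshold [7], [8].

Two lines of work go below it.

- Bhaskara, Chen, Perreault and Vijayaraghavan [9] perturb every point independently. They tolerate an inlier fraction of about $(r/n)^\ell$ in time $\mathrm{poly}(Nn^\ell)$. For $r$ proportional to $n$, polynomial time still requires a constant fraction.
- List decodable subspace recovery [10], [11] allows outliers that depend on $\mathcal U$, but needs independent inliers from a well behaved distribution. The fixed polynomial time algorithm of [11] has Frobenius error $O(N/K)$, which is uninformative when $N/K\gg\sqrt r$. Its high accuracy version takes time $n^{\mathrm{poly}(N/K)}$.

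Neither model contains ours or is contained in it. In particular, the perturbations in [9] may be small, while our rotation is uniform.

Our model is a geometric relative of the semirandom planted clique problem [12], and we borrow from [13] the idea of multiplying the rows of several seed points. There the edges leaving the planted set are independent. Here all inlier–outlier angles are functions of one $n\times n$ matrix, and the angles among the inliers are chosen adversarially.

### B. Motivation and proposed approach

A parameter free method should not depend on a model of how either set was generated. Our contributions are the following.

i. We give exact recovery for arbitrary outliers and arbitrary inliers in general position, from about $r+\sqrt N$ inliers (Theorem 1). For example, at $r=n/2$, a set of $n\,\mathrm{polylog}\,n$ inliers is found among any $n^2$ outliers. To our knowledge, no polynomial time method was known in this model for any vanishing inlier fraction at proportional rank.

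ii. The same algorithm segments a union of randomly oriented subspaces, with no distributional assumption on their points (Corollary 1).

iii. For noisy uniform inliers and arbitrary outliers, squaring one affinity matrix succeeds from about $\sqrt N$ inliers (Theorem 2).

iv. For statistics of low order the exponent $1/2$ cannot be improved, however small the fixed ratio $r/n$ is (Theorem 3).

## II. Problem setup and notations

The normalized data are unit vectors $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^n$, with $N\ge21$. The inlier and outlier index sets are $\mathcal I$ and $\mathcal O$, with $K=|\mathcal I|$, and $1\le r<n$. Logarithms are natural. Put

$$L=\log N,\qquad \delta=1-\frac rn,\qquad \tau=4\sqrt{\frac Ln},\qquad k=\max\Big\{1,\Big\lfloor\frac{L}{2\log n}\Big\rfloor\Big\}.$$

The integer $k$ is bounded when $N$ is polynomial in $n$. It always satisfies

$$k\le L,\qquad n^k\le\max\{n,\sqrt N\},\qquad \sqrt N<n^{2k}.\tag{1}$$

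We write $\mathrm{He}_\ell(y)=\mathbb E(y+\mathrm iZ)^\ell$, with $Z\sim\mathcal N(0,1)$, for the Hermite polynomials. Minkowski's inequality gives $|\mathrm{He}_\ell(y)|\le(|y|+\sqrt\ell)^\ell$. In particular,

$$|\mathrm{He}_\ell(y)|\le L^{3\ell}\qquad\text{for }|y|\le L^2,\ \ell\le8k.\tag{2}$$

For a multi-index $\alpha$ we write $\mathrm{He}_\alpha(Y)=\prod_\omega\mathrm{He}_{\alpha_\omega}(Y_\omega)$. The variable $W_d$ is one coordinate of a uniform point on $\mathbb S^{d-1}$. The standard cap bound gives

$$\mathbb P(|W_n|>\tau)\le2e^{-n\tau^2/2}=2N^{-8}.\tag{3}$$

**Definition 1.** A family of unit vectors is *$\kappa$-incoherent* if distinct members have inner products at most $\kappa$ in absolute value.

**Definition 2.** A *circuit* is a minimal linearly dependent set of data points.

**Definition 3** ([1]). An algorithm has the exact recovery property ERP($\alpha$) if its inlier estimate equals $\mathcal I$ with probability at least $1-\alpha$.

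The next assumption is the only one that involves the outliers.

**Assumption 1.** The unit vectors $\mathbf y_i$ ($i\in\mathcal I$) and $\mathbf x_j$ ($j\in\mathcal O$) are arbitrary and fixed. The inliers are $\mathbf x_i=\mathbf R\mathbf y_i$, where $\mathbf R$ is one Haar distributed orthogonal matrix.

By conditioning, the two sets may also be random and dependent on each other, provided they are jointly independent of $\mathbf R$. The models of [1] are of this form when the orientation of the inliers is read, as in its proofs, to be independent of the outliers.

We use one of two assumptions on the inliers.

**Assumption 2.** The $\mathbf y_i$ lie in a subspace of dimension $r$, and any $r$ of them are linearly independent. The image of this subspace under $\mathbf R$ is $\mathcal U$.

**Assumption 3.** We have $\mathbf y_i=\mathbf m_i/\|\mathbf m_i\|$ with $\mathbf m_i=\mathbf u_i+\sigma\mathbf g_i$. Here $\mathbf u_i$ is uniform on the unit sphere of a fixed subspace of dimension $r$, and $\mathbf g_i\sim\mathcal N(0,\mathbf I/n)$. These vectors and $\mathbf R$ are independent.

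## III. Algorithm and features

### A. Basic principle and description

Two points of $\mathcal U$ have a squared inner product of about $1/r$ on average, against $1/n$ for unrelated points. When $r$ is proportional to $n$, this excess is visible only in sums over many points. Structured outliers can dominate such sums, because their contributions need not cancel. We restore the cancellation in two steps.

First, two vectors with inner product above $\tau$ are very likely of the same type. We merge them into a group and replace the group by an orthonormal basis of its span. Repeating this makes all the vectors incoherent. It keeps inlier vectors inside $\mathcal U$, and it loses none of them unless some group already spans $\mathcal U$.

Second, we weight each vector by a product of Hermite polynomials of its inner products with five seeds. If the seeds are inliers, these weights cancel over any incoherent set of outliers almost as well as random signs do. Over the inliers they cannot cancel for all choices of seeds.

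The algorithm uses the following *test* on an ordered list of data points. Find the first point, if any, in the span of its predecessors. It forms a circuit with those predecessors that appear in its expansion. If this circuit has at most $n$ points, *record* the set of all indices $i\le N$ with $\mathbf x_i$ in its span.

> **Algorithm 1: Removal of Outliers using Hermite Affinities (ROHA)**
>
> **Stage 1.**
> 1. Start with each index in its own group.
> 2. In each group, apply Gram–Schmidt to the data points in increasing order of index. Call $i$ *active* if $\mathbf x_i$ is outside the span of the earlier points of its group, and let $\mathbf e_i$ be the unit vector it produces.
> 3. If some active $i<j$ have $|\langle\mathbf e_i,\mathbf e_j\rangle|>\tau$, merge the groups of the lexicographically first such pair and return to step 2.
> 4. Test the data points of each final group.
>
> **Stage 2.**
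>
> 5. For active $a\ne b$ put $H_{ab}=\mathrm{He}_{2k}(\sqrt n\langle\mathbf e_a,\mathbf e_b\rangle)$, and put $H_{aa}=0$.
> 6. For each set $S$ of five active indices, compute
> $$T_S(v)=\sum_{b\text{ active}}H_{vb}\prod_{a\in S}H_{ab}\qquad(v\text{ active},\ v\notin S),$$
> and test the points $\mathbf x_v$ in decreasing order of $T_S(v)$.
>
> **Output.** Go through the recorded sets in decreasing order of size. Output each one that is disjoint from those already output. The first is the estimate $\hat{\mathcal I}$.

Noisy inliers have no exact linear dependencies of this kind. If they are uniformly spread, however, a kernel of higher degree can replace both the seeds and the test.

> **Algorithm 2: ROHA with squared affinities (ROHA_2)**
> 1. Link $i\ne j$ if $|\langle\mathbf x_i,\mathbf x_j\rangle|>\tau$.
> 2. Let $J$ be the set of $i$ with $|\langle\mathbf x_i,\mathbf x_j\rangle|\le L^2/\sqrt n$ for all $j\ne i$.
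> 3. For $i\ne j$ in $J$ put $B_{ij}=\mathrm{He}_{8k}(\sqrt n\langle\mathbf x_i,\mathbf x_j\rangle)$, and put $B_{ii}=0$.
> 4. Also link $i\ne j$ in $J$ if $(B^2)_{ij}>L^{100k}\sqrt N$.
>
> **Output.** The connected components.

### B. Feature – Parameter free

Both algorithms use only the data, $n$ and $N$. They are not given $r$, $K$, the noise level or the number of clusters.

### C. Feature – Fixed polynomial time

We count exact arithmetic operations. Stage 1 makes fewer than $N$ merges, and each merge or seed set costs $O((N+n)^3)$. So ROHA costs $O(N^5(N+n)^3)$, whatever the rank and the inlier fraction. ROHA_2 is non iterative and costs $O(N^2n+N^3)$.

## IV. Theoretical analysis of the algorithm

This section establishes:

i. exact recovery by ROHA under Assumptions 1 and 2;

ii. the behaviour of ROHA_2 under noise;

iii. a barrier at $\sqrt N$ inliers.

We begin with three lemmas. In the first two, $\mathbf u_1,\dots,\mathbf u_s$ and $\mathbf z_1,\dots,\mathbf z_M$ are fixed $\kappa$-incoherent families, $\mathbf R$ is Haar, and

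$$Y_{ab}=\sqrt n\,\langle\mathbf R\mathbf u_a,\mathbf z_b\rangle.$$

For independent standard Gaussians, every nonconstant Hermite product would have mean zero. Here the means decay geometrically in the degree.

**Lemma 1.** *Let $\kappa\ge n^{-1/2}$, $D\ge1$ and $\varepsilon=16D^2\kappa\le1$. Then $|\mathbb E\,\mathrm{He}_\alpha(Y)|\le\varepsilon^{|\alpha|/2}$ for all $|\alpha|\le D$.*

**Lemma 2.** *Let $L\ge100$, $n\ge L^{20}$, $\kappa=L^2/\sqrt n$ and $M\le N$. Fix weights $|w_b|\le1$, and let $t=s\ell$ satisfy $2\le t\le16k$. With probability at least $1-N^{-5}$,*

$$\Big|\sum_{b=1}^Mw_b\prod_{a=1}^s\mathrm{He}_\ell(Y_{ab})\Big|\le L^{9t}\big(\sqrt M+Mn^{-t/4}\big).$$

*If $t\ge8k$, the right side is at most $2L^{9t}\sqrt N$.*

*Proof.* Both lemmas are proved in Appendix A. ∎

The third lemma is deterministic. It uses the linear programming method of [14].

**Lemma 3.** *Let $r\ge3$ and $\delta^2n\ge100k$. Any $K$ unit vectors $\mathbf e_a$ in a subspace of dimension $r$ satisfy*

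$$\sum_{a,b}\mathrm{He}_{2k}\big(\sqrt n\langle\mathbf e_a,\mathbf e_b\rangle\big)\ge K^2(\delta/2)^k,$$

*where the sum includes $a=b$.*

*Proof.* See Appendix B. ∎

### A. ROHA theoretical guarantees

Consider the *separate runs* of Stage 1, one on the inliers alone and one on the outliers alone. Gram–Schmidt commutes with rotations. So in these runs the groups do not depend on $\mathbf R$, the outlier vectors are fixed, and the inlier vectors are $\mathbf R$ times fixed vectors. Each run ends with a $\tau$-incoherent family.

**Lemma 4.** *Under Assumption 1, with probability at least $1-2N^{-4}$, Stage 1 ends with the groups and vectors of the two separate runs.*

*Proof.* Each separate run has at most $N$ states, so it produces at most $N^2$ vectors in all. By (3), except with probability $2N^{-4}$, every vector of one run has inner product at most $\tau$ in absolute value with every vector of the other.

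On this event, suppose that the current state of the joint run is the union of a state of each separate run. Then no inlier–outlier pair is eligible in step 3. The first eligible pair is therefore the first eligible pair within its own class, and the merge advances one separate run by one step. By induction the joint run interleaves the two runs, and it stops when both have stopped. ∎

**Lemma 5.** *Under Assumptions 1 and 2, almost surely every recorded set is either $\mathcal I$ or a subset of $\mathcal O$. A tested list that begins with $r+1$ inliers records $\mathcal I$.*

*Proof.* For fixed subspaces with $\dim V+\dim V'\le n$, almost surely $\mathbf RV\cap V'=\{0\}$. Apply this to the finitely many spans of subsets of each class.

A circuit containing both types of point would give a nonzero vector common to the spans of its two parts. Hence every circuit with at most $n$ points lies in one class. If it consists of outliers, its span is a proper subspace, which contains no inlier. If it consists of inliers, it spans $\mathcal U$ by Assumption 2, and $\mathcal U$ contains no outlier. Finally, any $r+1$ inliers form a circuit, and $r+1\le n$. ∎

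**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose that*

$$K\ge(r+\sqrt N)\,(L/\delta)^{240k},\tag{4}$$

*or that $K\ge2r$ and $r\le n/(32L)$. Then with probability at least $1-4N^{-4}$, one of the first $\lfloor N/K\rfloor$ sets output by ROHA is exactly $\mathcal I$, and every other output set is a subset of $\mathcal O$.*

*If in addition no proper subspace contains $K$ outliers, then $\hat{\mathcal I}=\mathcal I$ on this event, so ROHA has ERP($4N^{-4}$).*

*Proof.* It suffices to show that $\mathcal I$ is recorded. By Lemma 5 it is then disjoint from all other recorded sets, so it is output. The sets output before it are disjoint sets of at least $K$ outliers, each in a proper subspace. All the claims follow.

We define $\mathbf e_a$, $H$ and $T_S$ from the separate runs. By Lemma 4 they agree with the quantities in the algorithm except with probability $2N^{-4}$.

*Step 1: reduction to incoherent inliers.* If an inlier group has more than $r$ points, step 4 of the algorithm records $\mathcal I$. Otherwise each inlier group is linearly independent. Then all $K$ inliers are active, and $(\mathbf e_a)_{a\in\mathcal I}$ is a $\tau$-incoherent family in $\mathcal U$. Its Gram matrix has rank at most $r$ and trace $K$, so

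$$K^2/r\le\sum_{a,b\in\mathcal I}\langle\mathbf e_a,\mathbf e_b\rangle^2<K+K^2\tau^2.$$

If $r\le n/(32L)=1/(2\tau^2)$, this gives $K<2r$, which contradicts either hypothesis. We may therefore assume (4) and $r>n/(32L)$.

Put $\Lambda=(L/\delta)^k$. From $K\le N$, (4) and (1) we get $\Lambda^{240}\le\sqrt N<n^{2k}$. Since $\Lambda\ge3$, this gives $L\ge100$. It also gives $n\ge(L/\delta)^{120}$. Thus the size conditions of Lemmas 2 and 3 hold, and

$$\Lambda\ge100,\qquad n^{k/2}\ge\Lambda^{60},\qquad r+\sqrt N\le K\Lambda^{-240}.\tag{5}$$

By (2), $|H_{ab}|\le L^{6k}\le\Lambda^6$ whenever $a$ and $b$ are in the same class.

*Step 2: the inliers have a positive average affinity.* By (1), $n^k\le32L(r+\sqrt N)$. Each diagonal term in Lemma 3 therefore satisfies

$$\mathrm{He}_{2k}(\sqrt n)\le(4n)^k\le K\Lambda^{-237}.$$

Since $(\delta/2)^k\ge2/\Lambda$, removing the diagonal leaves

$$\sum_{a,b\in\mathcal I}H_{ab}\ge K^2/\Lambda.\tag{6}$$

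*Step 3: good seeds exist.* For $(a_1,\dots,a_6)\in\mathcal I^6$ put

$$F(a_1,\dots,a_6)=\sum_{b\in\mathcal I}\prod_{i=1}^6H_{a_ib}.$$

By Jensen's inequality and (6), the average of $F$ is

$$\sum_{b\in\mathcal I}\Big(\frac1K\sum_{a\in\mathcal I}H_{ab}\Big)^6\ge K\Lambda^{-6}.$$

Also $F\le K\Lambda^{36}$. So $F\ge K\Lambda^{-6}/2$ for at least a fraction $\Lambda^{-42}/2$ of the tuples. At most a fraction $15/K$ of the tuples have a repeated entry, and after removing these a fraction at least $\Lambda^{-43}$ remains.

Hence there are a set $S$ of five inliers and a set $V\subset\mathcal I\setminus S$ with

$$|V|\ge K\Lambda^{-43}\ge r+1,\qquad F(S,v)\ge K\Lambda^{-6}/2\quad(v\in V).\tag{7}$$

Since $F$ does not depend on $\mathbf R$, we can fix $S$ and $V$ before $\mathbf R$ is drawn.

*Step 4: all terms involving outliers are small.* Split $T_S(v)=T^{\mathcal I}(v)+T^{\mathcal O}(v)$ according to the class of the summation index $b$. We apply Lemma 2 with $\ell=2k$ in three ways.

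- For $v\in\mathcal I\setminus S$, the rotated family is indexed by $S\cup\{v\}$, so $t=12k$. This gives $|T^{\mathcal O}(v)|\le2L^{108k}\sqrt N$.
- For an active outlier $v$, the rotated family is indexed by $S$, so $t=10k$. The weights $H_{vb}$, $b\in\mathcal O$, are fixed and at most $L^{6k}$ in absolute value. This gives $|T^{\mathcal O}(v)|\le2L^{96k}\sqrt N$.
- For an active outlier $v$, we also use the Haar matrix $\mathbf R^T$ and the single vector $\mathbf e_v$, so $t=2k$. The weights $\prod_{a\in S}H_{ab}$, $b\in\mathcal I$, are fixed and at most $L^{30k}$ in absolute value. This gives $|T^{\mathcal I}(v)|\le L^{48k}(\sqrt K+Kn^{-k/2})$.

These are at most $2N$ bounds, so they all hold except with probability $2N^{-4}$. By (5), each is at most $2K\Lambda^{-12}$.

Every active outlier now has $T_S(v)\le4K\Lambda^{-12}$. By (7), every $v\in V$ has

$$T_S(v)\ge K\Lambda^{-6}/2-2K\Lambda^{-12}>4K\Lambda^{-12}.$$

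So the list for $S$ begins with $r+1$ inliers, and $\mathcal I$ is recorded by Lemma 5. ∎

**Remark 1.** The factor $(L/\delta)^{240k}$ is polylogarithmic when $N\le n^{O(1)}$ and $\delta\ge L^{-O(1)}$. It is $N^{o(1)}$ when $n\le N\le\exp(n^{o(1)})$ and $\delta\ge n^{-o(1)}$. The term $r$ is needed, since any $r$ points lie in a subspace of dimension $r$. The list length is also needed. If the data contain $\lfloor N/K\rfloor$ independently rotated copies of one configuration, each copy is an equally valid inlier set.

**Corollary 1.** *Suppose the data consist of arbitrary fixed outliers and several clusters, each rotated by its own independent Haar matrix. With probability at least $1-1/N$, ROHA outputs every cluster that satisfies Assumption 2 and one of the size conditions of Theorem 1.*

*Proof.* For each cluster, condition on the other rotations and regard all other points as outliers. Apply Theorem 1 and take a union bound over at most $N$ clusters. ∎

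### B. Impact of noise on the algorithm

**Theorem 2.** *Let Assumption 1 hold.*

*a) If $L\ge100$ and $n\ge L^{20}$, then with probability at least $1-1/N$ no component output by ROHA_2 contains both an inlier and an outlier.*

*b) Fix $\lambda,c,\sigma_0>0$. Let Assumption 3 hold with $N\le n^\lambda$, $\delta\ge c$, $\sigma\le\sigma_0$ and $K\ge L^{150k}\sqrt N$. Then $\mathcal I$ is a component with probability tending to one as $N\to\infty$, uniformly over the outliers. It is then among the $\lfloor N/K\rfloor$ largest components.*

*Proof.* a) By (3), except with probability $2N^{-6}$, every inlier–outlier inner product is at most $\tau\le L^2/\sqrt n$ in absolute value. Then step 1 links no inlier to an outlier. Also $J=J_{\mathcal I}\cup J_{\mathcal O}$, where these sets come from applying step 2 to each class alone. They do not depend on $\mathbf R$, and each indexes an $L^2/\sqrt n$-incoherent family.

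For $i\in J_{\mathcal I}$ and $j\in J_{\mathcal O}$,

$$(B^2)_{ij}=\sum_{b\in J_{\mathcal O}}B_{ib}B_{bj}+\sum_{b\in J_{\mathcal I}}B_{ib}B_{bj}.$$

In each sum, the factor within one class is fixed and at most $L^{24k}$ in absolute value, by (2). Apply Lemma 2 with $s=1$ and $\ell=8k$, using $\mathbf R$ for the first sum and $\mathbf R^T$ for the second. Except with probability $2N^{-3}$, all such pairs satisfy $|(B^2)_{ij}|\le4L^{96k}\sqrt N$. This is below the threshold in step 4.

b) See Appendix C. ∎

Part a) makes no assumption on the inliers or on their noise beyond Assumption 1.

### C. The barrier at √N inliers

Let $\mathbb Q$ be the law of $N$ independent uniform points on $\mathbb S^{n-1}$. A statistic has *order $D$* if it is a sum of functions, square integrable under $\mathbb Q$, each depending on at most $D$ data points. This is the low coordinate degree class of [16], [17]. It contains the polynomials of degree $D$ and the angle counts of [1]. It also contains counts of small nearly dependent subsets, which can succeed in subspace recovery where low degree polynomials fail [18].

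**Theorem 3.** *Fix $\rho\in(0,1)$ and $\lambda>2$. There are $C$ and $n_0$ such that the following holds for $n\ge n_0$, $r=\lfloor\rho n\rfloor$ and $r<K\le N\le n^\lambda$. There is a data law $\mathbb P$ satisfying Assumptions 1 and 2 such that, whenever $K^2e^{CD}\le N/2$, every statistic $f$ of order $D$ satisfies*

$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|^2\le\frac{2K^2e^{CD}}{N}\,\mathrm{var}_{\mathbb Q}(f).$$

*Proof.* See Appendix D. ∎

If $K=o(\sqrt N)$, the inliers thus shift every statistic of bounded order by a vanishing fraction of its standard deviation. If $K\le N^{1/2-\epsilon}$, this holds up to order $\epsilon L/C$. In contrast, ROHA distinguishes $\mathbb P$ from $\mathbb Q$ at $K\ge\sqrt N\,\mathrm{polylog}\,N$, since under $\mathbb Q$ it almost surely records nothing. Theorem 3 is evidence of computational hardness. It is not a lower bound against all polynomial time algorithms.

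## V. Conclusion

A random relative orientation of the inliers and outliers is enough to pass far below the inlier fraction $r/n$. About $r+\sqrt N$ inliers in general position can then be identified exactly, with no parameters and no model for the outliers.

The results are theoretical: the logarithmic factors are large, and we report no experiments. Theorem 1 requires noiseless inliers and does not cover ranks very close to $n$, such as hyperplanes. Those ranks remain open, as does the case of inliers that are both arbitrary and noisy.

## Appendix A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** We integrate by parts on the orthogonal group, as in Stein's method for Haar matrices [15].

For $i<j$, let $\mathbf E_{ij}$ have entry $1$ at $(i,j)$, entry $-1$ at $(j,i)$, and zeros elsewhere. Let $\nabla_{ij}F(\mathbf R)$ be the derivative of $F(e^{h\mathbf E_{ij}}\mathbf R)$ at $h=0$. Invariance of Haar measure gives $\mathbb E\nabla_{ij}F=0$.

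For $\omega=(a,b)$ and $\omega'=(a',b')$, put $c_{\omega\omega'}=\langle\mathbf u_a,\mathbf u_{a'}\rangle\langle\mathbf z_b,\mathbf z_{b'}\rangle$. Then $c_{\omega\omega}=1$, and $|c_{\omega\omega'}|\le\kappa$ for $\omega'\ne\omega$. The identity $\sum_{i<j}\mathbf E_{ij}^2=-(n-1)\mathbf I$ and the Binet–Cauchy identity give

$$\sum_{i<j}\nabla_{ij}^2Y_\omega=-(n-1)Y_\omega,\qquad\sum_{i<j}\nabla_{ij}Y_\omega\,\nabla_{ij}Y_{\omega'}=nc_{\omega\omega'}-Y_{ab'}Y_{a'b}.$$

For a polynomial $G(Y)$, summing $\mathbb E\nabla_{ij}(G\,\nabla_{ij}Y_\omega)=0$ over $i<j$ yields

$$(n-1)\,\mathbb E[Y_\omega G]=\sum_{\omega'}\mathbb E\big[(nc_{\omega\omega'}-Y_{ab'}Y_{a'b})\,\partial_{\omega'}G\big].\tag{8}$$

Let $\mu_d=\max_{|\alpha|=d}|\mathbb E\,\mathrm{He}_\alpha(Y)|$, so that $\mu_0=1$, and put $\mu_d=0$ for $d<0$. Writing $\alpha\pm\omega$ for a change of one in coordinate $\omega$, we have

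$$\partial_\omega\mathrm{He}_\alpha=\alpha_\omega\mathrm{He}_{\alpha-\omega},\qquad Y_\omega\mathrm{He}_\alpha=\mathrm{He}_{\alpha+\omega}+\alpha_\omega\mathrm{He}_{\alpha-\omega}.\tag{9}$$

Take $|\alpha|=d$ with $1\le d\le D$. Choose $\omega$ with $\alpha_\omega\ge1$ and put $G=\mathrm{He}_{\alpha-\omega}$. Then $\mathrm{He}_\alpha=Y_\omega G-\partial_\omega G$, so (8) becomes

$$(n-1)\,\mathbb E\,\mathrm{He}_\alpha=\mathbb E\,\partial_\omega G+n\sum_{\omega'\ne\omega}c_{\omega\omega'}\mathbb E\,\partial_{\omega'}G-\sum_{\omega'}\mathbb E[Y_{ab'}Y_{a'b}\,\partial_{\omega'}G].$$

By (9), the $\partial_{\omega'}G$ are nonnegative multiples of Hermite products of degree $d-2$, and the multipliers sum to $d-1$. Multiplying such a product by two variables gives Hermite products of degrees $d$, $d-2$ and $d-4$, with nonnegative coefficients of sum at most $d^2$. Therefore

$$(n-1)\mu_d\le d(1+n\kappa)\mu_{d-2}+d^3(\mu_d+\mu_{d-2}+\mu_{d-4}).$$

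Using $n-1\ge n/2$ and $1/n\le\kappa^2\le\kappa$, we obtain

$$\mu_d\le\frac\varepsilon4\mu_{d-2}+\frac{\varepsilon^2}{128}(\mu_d+\mu_{d-2}+\mu_{d-4}).$$

If $\mu_j\le\varepsilon^{j/2}$ for all $j<d$, then $\frac{127}{128}\mu_d\le(\frac14+\frac1{64})\varepsilon^{d/2}$. This completes the induction. ∎

**Proof of Lemma 2.** Call the sum $X$. Choose an even integer $q\in[5L,6L]$ and put $D=tq$. Then $D\le96L^2\le L^3$ and $\varepsilon=16D^2\kappa\le L^9/\sqrt n\le1$.

Expand $X^q$ over sequences $(b_1,\dots,b_q)$. Suppose exactly $u$ values occur just once in a sequence, and expand

$$\prod_{i=1}^q\prod_{a=1}^s\mathrm{He}_\ell(Y_{ab_i})$$

in the basis $\mathrm{He}_\alpha$. By the product formula for Hermite polynomials, the coefficients are nonnegative and count certain partial matchings of $D$ objects. Their sum is thus at most $D^D$.

Each variable $Y_{ab}$ whose index $b$ occurs just once keeps its degree $\ell$. So every term has $tu\le|\alpha|\le D$. By Lemma 1, the product has mean at most $D^D\varepsilon^{tu/2}$ in absolute value.

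Such a sequence has at most $(q+u)/2$ distinct values, so there are at most $q^qM^{(q+u)/2}$ of them. Hence

$$\mathbb EX^q\le q^qD^D\sum_{u=0}^qM^{(q-u)/2}(M\varepsilon^{t/2})^u\le\Big[qD^t\big(\sqrt M+M\varepsilon^{t/2}\big)\Big]^q.$$

By Markov's inequality, $|X|$ exceeds $e$ times the bracket with probability at most $e^{-q}\le N^{-5}$. Now use $eq\le L^2$, $D^t\le L^{3t}$ and $\varepsilon^{t/2}\le L^{4.5t}n^{-t/4}$, noting that $2+7.5t\le9t$. The last claim of the lemma follows from (1). ∎

## Appendix B: Proof of Lemma 3

We use standard facts on Gegenbauer and Laguerre polynomials [14], [19]. Expand

$$f(x)=\mathrm{He}_{2k}(\sqrt n\,x)=\sum_{j=0}^{2k}f_jC_j(x),$$

where the $C_j$ are the Gegenbauer polynomials of $\mathbb S^{r-1}$, normalized by $C_j(1)=1$. The addition formula gives $\sum_{a,b}C_j(\langle\mathbf e_a,\mathbf e_b\rangle)\ge0$. It suffices to prove that all $f_j\ge0$ and that $f_0\ge(\delta/2)^k$.

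We have $f_0=\mathbb Ef(W_r)$, and $f_j=0$ for odd $j$. By Rodrigues' formula and $j$ integrations by parts, $f_j$ is a positive multiple of $\mathbb Ef^{(j)}(W_{r+2j})$. Also $f^{(j)}(x)$ is a positive multiple of $\mathrm{He}_{2k-j}(\sqrt n\,x)$. Both claims therefore follow from

$$\mathbb E\,\mathrm{He}_{2i}(\sqrt n\,W_d)\ge(\delta/2)^i\qquad(0\le i\le k,\ \ r\le d\le r+4k).\tag{10}$$

The case $i=0$ is trivial. Let $(x)_p$ denote the rising factorial. Substituting $\mathbb EW_d^{2p}=(2p-1)!!/(2^p(d/2)_p)$ into the power expansion of $\mathrm{He}_{2i}$ gives

$$\mathbb E\,\mathrm{He}_{2i}(\sqrt n\,W_d)=(2i-1)!!\sum_{p=0}^i\binom ip(-1)^{i-p}\frac{(n/2)^p}{(d/2)_p}=\frac{(2i-1)!!}{(d/2)_i}\prod_{m=1}^i\Big(\frac n2-\xi_m\Big).$$

Here the $\xi_m$ are the zeros of the Laguerre polynomial of degree $i$ and parameter $d/2-1$. By its three term recurrence, they are the eigenvalues of a symmetric tridiagonal matrix. Its diagonal entries are $d/2+2p$ for $0\le p<i$, and its off-diagonal entries are $\sqrt{p(p+d/2-1)}$ for $1\le p<i$.

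Since $k\le\delta^2n/100$, we have $d/2+k\le n/2$. Gershgorin's theorem gives

$$\xi_m\le r/2+4k+\sqrt{2kn}\le r/2+\delta n/4.$$

Each factor $n/2-\xi_m$ is thus at least $\delta n/4$, while $(d/2)_i\le(n/2)^i$. This proves (10). ∎

## Appendix C: Proof of Theorem 2 b)

Constants may depend on $\lambda$, $c$ and $\sigma_0$. Here $k$ is bounded and $L\le\lambda\log n$, so part a) applies for large $N$. It remains to show that the inliers are connected. Let $\mathbf P$ be the projector onto the subspace containing the $\mathbf u_i$.

*Case $r\le n/L^2$.* With probability $1-o(1)$, all inliers have $\|\mathbf g_i\|\le2$ and $\|\mathbf P\mathbf g_i\|=O(\sqrt{(r+L)/n})=o(1)$. They then satisfy $\|\mathbf P\mathbf y_i\|\ge c_1>0$.

Fix such a $\mathbf y_i$ and take an independent $\mathbf m=\mathbf u+\sigma\mathbf g$. The variable $\langle\mathbf y_i,\mathbf m\rangle$ is distributed as $\|\mathbf P\mathbf y_i\|W_r$ plus a centered Gaussian of variance $\sigma^2/n$. We have $\mathbb P(\sqrt r|W_r|\le h)=O(h)$ uniformly in $r$, and $\tau+n^{-1/2}=o(r^{-1/2})$. Also $\|\mathbf m\|\le1+2\sigma_0$ with probability $1-o(1)$.

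So step 1 links the two points with probability $1-o(1)$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ each inlier is linked to more than two thirds of the others. The inliers are then connected.

*Case $r>n/L^2$.* Standard Gaussian and spherical tail bounds show that, with probability $1-o(1)$, all $i,j\in\mathcal I$ satisfy

$$\begin{aligned}\langle\mathbf m_i,\mathbf m_j\rangle&=(1+\sigma^2)1_{i=j}+O(\sqrt{L/r}),\\ \langle\mathbf m_i,\mathbf P\mathbf m_j\rangle&=(1+\sigma^2r/n)1_{i=j}+O(\sqrt{L/r}).\end{aligned}\tag{11}$$

Since $\sqrt{L/r}\le L^{3/2}/\sqrt n$, this implies $J_{\mathcal I}=\mathcal I$ for large $N$. Put

$$\boldsymbol\Sigma=\frac{\mathbf P/r+\sigma^2\mathbf I/n}{1+\sigma^2},\qquad\nu=1+\frac{n/r-1}{(1+\sigma^2)^2}.$$

Then $1+c_2\le\nu\le L^2$ for some $c_2>0$, and (11) gives

$$n\,\mathbf y_i^T\boldsymbol\Sigma\mathbf y_j=\nu1_{i=j}+O(L^4/\sqrt n).\tag{12}$$

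Fix $i\ne j$ and condition only on $\mathbf m_i$ and $\mathbf m_j$, assuming the relations (11) that involve just these two. Let $\mathbf y=\mathbf m/\|\mathbf m\|$ be another inlier. Write its component $\mathbf u$ as $\mathbf g'/\|\mathbf g'\|$ with $\mathbf g'\sim\mathcal N(0,\mathbf P/r)$, and put

$$\boldsymbol\xi=(\mathbf g'+\sigma\mathbf g)/\sqrt{1+\sigma^2}\sim\mathcal N(0,\boldsymbol\Sigma).$$

Except with probability $O(\exp(-n^{1/3}))$, both $\|\mathbf g'\|$ and $\|\mathbf m\|/\sqrt{1+\sigma^2}$ equal $1+O(n^{-1/4})$. Hence, in the $p$-th moment norm for each fixed $p$, the variables $\sqrt n\langle\mathbf y_i,\mathbf y\rangle$ and $\sqrt n\langle\mathbf y_i,\boldsymbol\xi\rangle$ have size $O(L)$ and differ by $O(Ln^{-1/4})$. The same holds for $j$.

Let $\ell=8k$, which is even and bounded. A centered Gaussian $Z$ of variance $\nu$ has $\mathbb E\,\mathrm{He}_\ell(Z)=(\ell-1)!!\,(\nu-1)^{\ell/2}$. With (12), this gives

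$$\mathbb E\big[\mathrm{He}_\ell(\sqrt n\langle\mathbf y_i,\mathbf y\rangle)\,\mathrm{He}_\ell(\sqrt n\langle\mathbf y_j,\mathbf y\rangle)\big]=((\ell-1)!!)^2(\nu-1)^\ell+O(L^{O(1)}n^{-1/4})\ge c_3>0.$$

The inlier part of $(B^2)_{ij}$ is a sum of $K-2$ independent copies of this product, each with twentieth moment at most $L^{O(1)}$. By the Marcinkiewicz–Zygmund inequality, it falls below $c_3K/2$ with probability at most $L^{O(1)}K^{-10}=o(N^{-2})$.

For the outlier part, condition on the unrotated inliers and apply Lemma 2 with $s=2$ and $t=16k$. Except with probability $N^{-5}$, this part is at most $2L^{144k}\sqrt N=o(K)$ in absolute value.

A union bound shows that, with probability $1-o(1)$, all inlier pairs have $(B^2)_{ij}\ge c_3K/3>L^{100k}\sqrt N$. They are all linked in step 4. ∎

## Appendix D: Proof of Theorem 3

We take $C\ge1$, so that $D\le\lambda\log n$. Constants depend only on $\rho$ and $\lambda$, and $n$ is large.

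*Construction.* Put $r_1=\lfloor r/2\rfloor$, $r_2=r-r_1$ and $\eta=\rho/4$. Choose a prime $p\in[\sqrt{r_1}/2,\sqrt{r_1}]$ and put $h=\lceil2\lambda\rceil$.

Following DeVore [20], take the normalized indicator vectors of the graphs of the polynomials of degree at most $h$ over $\mathbb F_p$. These are $p^{h+1}\ge K$ unit vectors in $\mathbb R^{p^2}\subset\mathbb R^{r_1}$, with pairwise inner products in $[0,h/p]$. A small perturbation gives an $A/\sqrt n$-incoherent family $\mathbf c_1,\dots,\mathbf c_K$, for a constant $A$, in which any $r_1$ vectors are independent.

Let the $\mathbf w_i$ be independent and uniform on $\mathbb S^{r_2-1}$, and put

$$\mathbf y_i=(\sqrt{1-\eta}\,\mathbf c_i,\ \sqrt\eta\,\mathbf w_i)\in\mathbb R^r\subset\mathbb R^n.$$

Under $\mathbb P$, the points $\mathbf R\mathbf y_i$ are placed at uniformly random distinct positions. The other points are independent and uniform on $\mathbb S^{n-1}$.

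The determinant of any $r$ of the $\mathbf y_i$ is affine in each $\mathbf w_i$. It is not identically zero, since the $\mathbf c_i$ involved span $\mathbb R^{r_1}$. It is therefore nonzero almost surely on the product of spheres, and Assumption 2 holds.

*Density of $j\le D$ inliers.* For $j\le d$ independent uniform points on $\mathbb S^{d-1}$, the off-diagonal entries of the Gram matrix have density

$$(\det G)^{(d-j-1)/2}/Z_{j,d}$$

on the positive definite matrices with unit diagonal, where $Z_{j,d}$ is the normalizing integral [21, Section 5.1]. Since $\det G\le1$, we have $Z_{j,n}\le Z_{j,r_2}$.

Any $j$ given inliers have Gram matrix $G=(1-\eta)G_c+\eta G_w$, where $G_c$ and $G_w$ are the Gram matrices of their $\mathbf c_i$ and $\mathbf w_i$. The density of $G$ is

$$\eta^{-j(j-1)/2}(\det G_w)^{(r_2-j-1)/2}/Z_{j,r_2}.$$

Concavity of $\log\det$ and the inequality $\eta n\le r_2-j-1$ give

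$$(\det G)^{(n-j-1)/2}\ge(\det G)^{n/2}\ge(\det G_c)^{n/2}(\det G_w)^{(r_2-j-1)/2}.$$

The matrix $G_c-\mathbf I$ has trace zero and Frobenius norm at most $Aj/\sqrt n\le1/2$. From $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get $\log\det G_c\ge-A^2j^2/n$.

The density of $G$, relative to that for uniform points on $\mathbb S^{n-1}$, is therefore at most $\eta^{-j^2/2}e^{A^2j^2/2}\le e^{Cj^2}$. Both laws of the $j$ points are rotation invariant, so they agree conditionally on the Gram matrix. The same bound thus holds for the relative density of the points themselves.

*Conclusion.* Write the Hoeffding decomposition

$$f-\mathbb E_{\mathbb Q}f=\sum_{1\le|S|\le D}f_S.$$

The $f_S$ are orthogonal under $\mathbb Q$. Each depends only on the points in $S$ and has mean zero in each of them.

Under $\mathbb P$, the conditional mean of $f_S$ given the positions vanishes unless $S\subset\mathcal I$. That event has probability at most $(K/N)^{|S|}$. By the density bound,

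$$|\mathbb E_{\mathbb P}f_S|\le(K/N)^{|S|}e^{C|S|^2/2}(\mathbb E_{\mathbb Q}f_S^2)^{1/2}.$$

The Cauchy–Schwarz inequality now gives

$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|^2\le\mathrm{var}_{\mathbb Q}(f)\sum_{j=1}^D\Big(\frac{K^2e^{CD}}N\Big)^j\le\frac{2K^2e^{CD}}N\,\mathrm{var}_{\mathbb Q}(f).\qquad∎$$
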